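\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{One Grid per Output is Enough:\\ A Short Privacy Proof for Randomized Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Devices in federated learning must send updates that are both short and private. The Randomized Quantization Mechanism (RQM) of Youn, Hu, Ziani and Abernethy meets both needs by rounding each input, at random, to a random subset of a grid. Their main theorem bounds the R\'enyi divergence between any two output distributions of RQM. Its proof computes these distributions exactly, then seeks the worst pair of inputs and the least likely output. We prove the same bound, with the same constant and for all parameters, in a few lines and without any of these three steps. We condition on the event that a given output level is in the random subset, after which a single subset supplies all the probability that is needed. The proof uses no outside result. It also closes a gap, since two intermediate claims of the original argument fail for some parameters.
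\end{abstract}

\section{Introduction}

In federated learning, a server trains a model from updates computed on many devices. Limited bandwidth calls for quantizing these updates, and the sensitivity of the underlying data calls for randomizing them. The \emph{Randomized Quantization Mechanism} (RQM) of \citet{youn2023} does both at once. Given an input in $[-c,c]$, it places $m$ levels on the wider interval $[-c-\Delta,c+\Delta]$, keeps the two outer levels, keeps each inner level with probability $q$, and rounds the input without bias to a neighboring kept level.

The main theorem of \citet[Theorem 5.2]{youn2023} gives an explicit differential privacy guarantee for RQM. Its proof has three stages. The first derives the exact output distribution, in four cases, by summing over all intervals in which the rounding may take place. The second invokes quasi-convexity of the R\'enyi divergence to pass to the inputs $c$ and $-c$. The third names the least likely output and bounds its probability from below. Only one term of the exact distribution survives in the final bound, which suggests a question:
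\begin{quote}
\emph{Can the privacy of RQM be read directly from the algorithm, without computing its output distribution or locating a worst case?}
\end{quote}

It can. Level $i$ can be output only if it is kept, and the probability of keeping it does not depend on the input. This probability therefore cancels from every likelihood ratio. Given that level $i$ is kept, all other inner levels are dropped with probability at least $(1-q)^{m-2}$. When that happens, level $i$ is a neighbor of \emph{every} input, and rounding picks it with probability at least $\Delta/(2c+2\Delta)$. The product of these two numbers gives exactly the constant in the theorem.

\paragraph{Summary of contributions} The mechanism and the theorem are due to \citet{youn2023}. Our contribution is the proof.
\begin{itemize}
\item In Section~\ref{sec:outcomes}, we replace the exact output distribution by one two-sided estimate that holds for every input and every output.
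\item In Section~\ref{sec:analysis}, we obtain the theorem at full strength by dividing one side of this estimate by the other. The complete argument is in Appx.~\ref{appx:proofs}.
\item In Appx.~\ref{appx:examples}, we give small counterexamples to the claims made in the second and third stages of the original proof. Our proof does not depend on this appendix.
\end{itemize}

\section{Related work}

Private quantizers are often built by adding discrete noise to a quantized update \citep{agarwal2018,kairouz2021}. Other mechanisms draw the message directly from a distribution determined by the input. \citet{chen2022} use a binomial distribution, \citet{chaudhuri2022} find the distribution by optimization, and \citet{wang2023} use a mixture of truncated geometric distributions. RQM belongs to this second group.

The work closest to ours is \citet{youn2023} itself, whose Appendix B contains the only earlier argument for the theorem that we know of. The one term they retain is the probability that all inner levels are dropped and $-c$ is rounded to the top level. Our lower bound extends that estimate to every input and output. The added idea is to compare the probability of an output with the probability that its level is kept, where the original proof compares it with $1$. This comparison is what makes the search for a worst case unnecessary. \citet{cai2024} place RQM in a larger family of unbiased quantizers and quote the bound of \citet{youn2023}. They also treat privacy one output at a time. Working from the exact output distribution, their Lemma 2 confines the largest and smallest probabilities of each output to finite lists, for use in a linear program. For RQM and a level in $[-c,c]$, it identifies the largest probability as $q$, which is our upper bound in that case.

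Bounding all output distributions from below by one measure that does not depend on the input is a classical technique. It is known as Doeblin's condition for Markov chains and as the \emph{privacy blanket} in the shuffle model \citep{balle2019blanket}; \citet{balle2019mixing} discuss the connection. Our lower bound is of this type, although we need no result from that literature.

\section{Preliminaries}

All distributions below are on a finite set. They have full support by Lemma~\ref{lemma:outcomes}, so we give the definitions for that case.

\begin{definition}[R\'enyi divergence; see \citealp{vanerven2014}]
For $1<\alpha<\infty$,
\[
D_\alpha(P\|P') := \frac{1}{\alpha-1}\log\sum_i P(i)\Big(\frac{P(i)}{P'(i)}\Big)^{\alpha-1},
\qquad
D_\infty(P\|P') := \log\max_i\frac{P(i)}{P'(i)}.
\]
\end{definition}

\begin{definition}[R\'enyi differential privacy \citep{mironov2017}, for one device]
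Write $P_{Q(x)}$ for the output distribution of a mechanism $Q$ on input $x$. Then $Q$ is \emph{$(\alpha,\epsilon)$-R\'enyi differentially private} if $D_\alpha(P_{Q(x)}\|P_{Q(x')})\le\epsilon$ for all inputs $x,x'$. The case $\alpha=\infty$ is $(\epsilon,0)$-differential privacy.
\end{definition}

\section{Model}

One device holds a scalar $x\in[-c,c]$, such as a coordinate of a clipped gradient, and sends an index $Q(x)\in\{0,\dots,m-1\}$. The adversary knows the parameters of the mechanism and sees this index. The random choices made by the device stay hidden.

\section{The Randomized Quantization Mechanism}

We first recall the mechanism, then bound the probabilities of its outcomes, and finally deduce the privacy guarantee.

\subsection{Description of the mechanism}

Algorithm~\ref{alg:rqm} restates Algorithm 2 of \citet{youn2023}, with the rounding rule written symmetrically in the two endpoints. The grid is defined only for $m\ge2$, which we assume throughout. If $x$ coincides with a kept level, either choice of bin in line 4 returns that level with probability one.

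\begin{algorithm}[ht]
\caption{Randomized Quantization Mechanism $Q$ \citep{youn2023}}\label{alg:rqm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x\in[-c,c]$, with parameters $c,\Delta>0$, an integer $m\ge2$, and $q\in(0,1)$.
\STATE Set $X=c+\Delta$ and $B(i)=-X+\frac{2iX}{m-1}$ for $i=0,\dots,m-1$.
\STATE Draw a set $S$ that contains $0$ and $m-1$, and contains each of $1,\dots,m-2$ independently with probability $q$.
\STATE The levels $B(i)$, $i\in S$, cut $[-X,X]$ into closed intervals called \emph{bins}. Take a bin containing $x$, and let $B(i)$ and $B(k)$ be its endpoints, in either order.
\STATE Return $i$ with probability $\frac{|x-B(k)|}{|B(i)-B(k)|}$, and return $k$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Resulting bounds on the distribution of outcomes}\label{sec:outcomes}

Up to a fixed factor, a level is as likely to be output as it is to be kept, whatever the input.

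\begin{lemma}\label{lemma:outcomes}
Let $\gamma=(1-q)^{m-2}\,\frac{\Delta}{2(c+\Delta)}$. For every $x\in[-c,c]$ and every $i\in\{0,\dots,m-1\}$,
\[
\gamma\,\Pr(i\in S)\;\le\;\Pr(Q(x)=i)\;\le\;\Pr(i\in S).
\]
\end{lemma}

We prove the lemma in Appx.~\ref{appx:lemma}. For an illustration, take $m=16$, $\Delta=c$, $x=c$, and the distant level $B(3)=-6c/5$. Given $3\in S$, we have $S=\{0,3,15\}$ with probability $(1-q)^{13}$. The input then lies in the bin $[-6c/5,\,2c]$ and is rounded down with probability $5/16$. The product of these two probabilities already exceeds $\gamma=(1-q)^{14}/4$, so no other value of $S$ has to be examined.

\subsection{Theoretical analysis of the privacy guarantee}\label{sec:analysis}

The factor $\Pr(i\in S)$ cancels when we compare two inputs, so every likelihood ratio is at most $1/\gamma$. This gives the main theorem, as we verify in Appx.~\ref{appx:theorem}.

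\begin{theorem}[Theorem 5.2 of \citealp{youn2023}]\label{thm:main}
Let $Q$ be Algorithm~\ref{alg:rqm} with any parameters $c,\Delta>0$, $m\ge2$ and $q\in(0,1)$. For all $x,x'\in[-c,c]$ and all $\alpha>1$,
\[
D_\alpha(P_{Q(x)}\|P_{Q(x')})\le D_\infty(P_{Q(x)}\|P_{Q(x')})\le\log\Big(2(1-q)^2\Big(1+\frac{c}{\Delta}\Big)\Big)+m\log\frac1{1-q}.
\]
\end{theorem}

The proof accounts for each part of this bound. Dropping the inner levels costs $\log\frac1{1-q}$ for each of the $m-2$ of them. Rounding within a bin of length at most $2(c+\Delta)$, away from an endpoint at distance at least $\Delta$, costs $\log(2(1+c/\Delta))$.

\appendix

\section{Discussion}

The privacy guarantee of RQM follows from examining one set of kept levels for each output. The argument uses neither the even spacing of the levels nor the equality of their sampling probabilities. It therefore also covers the variant with level-dependent probabilities that \citet{youn2023} propose for future work. Take any levels $-X=B(0)<\dots<B(m-1)=X$, and keep each inner level $k$ independently with probability $q_k\in(0,1)$. Replacing $(1-q)^{m-2}$ by $\prod_{k=1}^{m-2}(1-q_k)$ in Appx.~\ref{appx:proofs} gives
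\[
D_\infty(P_{Q(x)}\|P_{Q(x')})\le\log\Big(2\Big(1+\frac c\Delta\Big)\Big)+\sum_{k=1}^{m-2}\log\frac1{1-q_k}.
\]
Like the original theorem, these bounds concern one device. We do not address the further privacy gained by securely aggregating many messages.

\section{Missing proofs}\label{appx:proofs}

\subsection{Proof of Lemma~\ref{lemma:outcomes}}\label{appx:lemma}

The output always belongs to $S$, which gives the upper bound.

For the lower bound, consider the event $S=\{0,i,m-1\}$, where $i$ may equal $0$ or $m-1$. It occurs when $i$ is kept and every inner index other than $i$ is dropped. There are at most $m-2$ such indices, so by independence the event has probability at least $(1-q)^{m-2}\Pr(i\in S)$. On this event, every bin has $B(i)$ at one end and some $b\in\{-X,X\}$ at the other. Since $|x|\le c=X-\Delta$, the rounding step returns $i$ with probability
\[
\frac{|x-b|}{|B(i)-b|}\ge\frac{\Delta}{2X}.
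\]
Multiplying the two estimates gives $\Pr(Q(x)=i)\ge\gamma\Pr(i\in S)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{appx:theorem}

Let $P=P_{Q(x)}$, $P'=P_{Q(x')}$ and $R=\max_i P(i)/P'(i)$. The number $\Pr(i\in S)$ is positive and is the same for both inputs, so Lemma~\ref{lemma:outcomes} gives $R\le1/\gamma$. Hence
\[
D_\alpha(P\|P')\le\frac1{\alpha-1}\log\sum_iP(i)R^{\alpha-1}=\log R=D_\infty(P\|P')\le\log\frac1\gamma.
\]
This is the stated bound, because $1/\gamma=2(1-q)^2(1+c/\Delta)\cdot(1-q)^{-m}$. \qed

\section{Additional examples}\label{appx:examples}

We examine two claims in Appendix B.2 of \citet{youn2023}. Neither holds for all parameters, although the theorem does.

\paragraph{The inputs $c$ and $-c$ need not be the worst pair.}
The original proof asserts that $D_\infty(P_{Q(x)}\|P_{Q(x')})\le D_\infty(P_{Q(c)}\|P_{Q(-c)})$ by quasi-convexity. This would follow if $x\mapsto P_{Q(x)}$ were affine, but the map is only piecewise affine. Take $m=4$, $q=1/2$, $c=11$ and $\Delta=19$, so that the levels are $-30,-10,10,30$. The input $11$ lies in the bin $[-30,30]$, $[-10,30]$ or $[10,30]$, with probabilities $\frac14$, $\frac14$ and $\frac12$. Thus
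\[
P_{Q(11)}=\tfrac14\big(\tfrac{19}{60},0,0,\tfrac{41}{60}\big)+\tfrac14\big(0,\tfrac{19}{40},0,\tfrac{21}{40}\big)+\tfrac12\big(0,0,\tfrac{19}{20},\tfrac1{20}\big)=\tfrac1{480}(38,57,228,157).
\]
By symmetry, $P_{Q(-11)}=\frac1{480}(157,228,57,38)$. The input $10$ produces the output $2$ exactly when $2\in S$, which has probability $\frac{240}{480}$. Therefore
\[
D_\infty(P_{Q(10)}\|P_{Q(-11)})\ge\log\tfrac{240}{57}=\log\tfrac{160}{38}>\log\tfrac{157}{38}=D_\infty(P_{Q(11)}\|P_{Q(-11)}).
\]

\paragraph{The farthest level need not be the least likely.}
The original proof bounds the numerator of each likelihood ratio by $1$, and asserts that $\Pr(Q(-c)=i)$ is smallest at $i=m-1$. Take $m=3$, $q=1/5$ and $c=\Delta=1$, so that the levels are $-2,0,2$. Then
\[
P_{Q(-1)}=\tfrac45\big(\tfrac34,0,\tfrac14\big)+\tfrac15\big(\tfrac12,\tfrac12,0\big)=\tfrac1{10}(7,1,2),
\]
and the least likely output is the middle one. More generally, for $m\ge3$ an inner output has probability at most $q$. Bounding the numerator by $1$ can then give nothing better than $\log(1/q)$, which diverges as $q\to0$ while the bound of Theorem~\ref{thm:main} stays bounded. Cancelling the factor $\Pr(i\in S)$ removes this loss.

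\end{document}
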